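\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An elementary proof of the entropy bound\\ for Lindblad evolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Artymowicz's lower bound on the rate of change of entropy under a Lindblad evolution, which underlies an algorithm for learning Hamiltonians from Gibbs states. The original proof uses the GNS construction, the modular operator, and the operator Jensen inequality for the logarithm. Ours applies the Cauchy--Schwarz inequality to a matrix of correlations at the imaginary times $1/2,1/4,1/8,\dots$ and then differentiates at time zero. It needs only linear algebra and calculus. We also recover the monotonicity and exactness properties of the bound, and the matrix energy-entropy balance inequality together with its converse.
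\end{abstract}

\section{Introduction}
This note concerns the problem of estimating how fast the entropy of an open quantum system changes. The exact rate involves the logarithm of the full density matrix, which is out of reach for a many-body state. Artymowicz \cite[Theorem 1]{Art24} bounded the rate from below using only the two-point correlations of the jump operators. The bound gives a thermodynamic meaning to the matrix energy-entropy balance (EEB) inequality of Fawzi, Fawzi and Scalet \cite{FFS23}, and it leads to semidefinite algorithms for Hamiltonian learning \cite{Art24,AFFS24}. Its proof in \cite{Art24} identifies the correlation matrix with a compression of the modular operator. The inequality itself is then imported from the theory of operator convex functions.

We make two contributions. The main one is a complete proof of the bound in under a page. One explicit family of matrices $\bG(s)$ contains both sides of the inequality: its derivative at $s=0$ gives the entropy rate, and its value at $s=1$ is the correlation matrix. A single use of Cauchy--Schwarz carries an estimate from $2s$ to $s$, and repeating this step connects the two ends. No modular theory, operator convexity or integral representation is needed.

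The second contribution is a short treatment of the refinements in \cite[Propositions 3 and 4]{Art24}. These say that the entropy bound and the EEB constraint depend only on the span of the jump operators, improve as the span grows, and become exact when it is maximal. Here two direct calculations replace the Gorini--Kossakowski--Sudarshan uniqueness theorem and the modular involution.

Section \ref{sec:dS} states the bound (Theorem \ref{thm:dS}), explains the idea of the proof, and records the matrix EEB inequality (Corollary \ref{cor:eeb}). Section \ref{sec:outlook} mentions a question that remains open. Appendix \ref{sec:comparison} compares the argument with earlier ones and credits its ingredients. Appendix \ref{sec:proofs} contains all the proofs.

\section{The bound on dS}\label{sec:dS}
Let $\mathcal{A}$ be the algebra of operators on a finite-dimensional Hilbert space $\mathcal{H}$, and fix a faithful state, that is, an invertible density matrix $\rho$. Write $\mathcal{A}_0=\{a\in\mathcal{A}:\tr(\rho a)=0\}$. Adjoints are denoted by $*$ for operators and by $\dagger$ for numerical vectors and matrices. The notation $\boldsymbol{X}\succeq0$ means that $\boldsymbol{X}$ is Hermitian and positive semidefinite.

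Let $a_1,\dots,a_r\in\mathcal{A}_0$ satisfy $\tr(\rho a_i^*a_j)=\delta_{ij}$. As in \cite{Art24}, consider the evolution $\rho_t=e^{tL}[\rho]$, $t\ge0$, generated by
\begin{equation}\label{eqn:L}
L[\sigma]=\sum_{i,j=1}^r\Big\{\tfrac12\bM_{ij}[a_j^*a_i,\sigma]+\bLambda_{ij}\big(a_i\sigma a_j^*-\tfrac12(a_j^*a_i\sigma+\sigma a_j^*a_i)\big)\Big\},
\end{equation}
where $\bM^\dagger=-\bM$ and $\bLambda\succeq0$. Define
\[
\bDelta_{ij}:=\tr(\rho a_ja_i^*),\qquad a_v:=\sum_i v_ia_i\quad(v\in\mathbb{C}^r).
\]
The matrix $\bDelta$ is positive definite, since $v^\dagger\bDelta v=\tr(\rho a_va_v^*)>0$ for $v\ne0$.

\begin{theorem}[{\cite[Theorem 1]{Art24}}]\label{thm:dS}
The von Neumann entropy $S(\sigma)=-\tr(\sigma\log\sigma)$ satisfies
\begin{equation}\label{eqn:dS}
\frac{d}{dt}\bigg|_{t=0}S(\rho_t)\ge-\tr(\bLambda\log\bDelta).
\end{equation}
\end{theorem}

Our proof is organized around the imaginary-time correlations
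\begin{equation}\label{eqn:G}
\bG(s)_{ij}:=\tr(\rho^{1-s}a_i^*\rho^{s}a_j),
\end{equation}
which run from $\bG(0)=I$ to $\bG(1)=\bDelta$. The left side of \eqref{eqn:dS} equals $-\tr(\bLambda\bG'(0))$, so it is enough to show that $\bG'(0)\preceq\log\bDelta$. Cauchy--Schwarz gives the implication
\[
\bG(2s)\preceq\bDelta^{2s}\quad\Longrightarrow\quad\bG(s)\preceq\bDelta^{s}.
\]
Starting from $s=1$, we find that $\bG(s)$ lies below $\bDelta^s$ at arbitrarily small positive times. The two curves agree at $s=0$, so their derivatives there are ordered as required.

The proof does not use the condition $\tr(\rho a_i)=0$, and it allows any Hamiltonian term in place of the one containing $\bM$. It therefore applies to an arbitrary generator in Lindblad form \cite{Lindblad76,GKS76} once the jump operators are expanded in an orthonormal list. No reduction to the standard form \eqref{eqn:L} is necessary.

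The bound has the following consequence for equilibrium states. Given a selfadjoint $h\in\mathcal{A}$ and a temperature $T>0$, put $\bH_{ij}:=\tr(\rho a_i^*[h,a_j])$. The free energy of a state $\sigma$ is $\tr(\sigma h)-TS(\sigma)$.

\begin{corollary}[\cite{FFS23,Art24}]\label{cor:eeb}
If $\rho=e^{-h/T}/\tr(e^{-h/T})$, then
\begin{equation}\label{eqn:eeb}
T\log\bDelta+\bH\succeq0.
\end{equation}
For any faithful $\rho$ violating \eqref{eqn:eeb}, some choice of $\bM$ and $\bLambda$ in \eqref{eqn:L} strictly lowers the free energy to first order in $t$.
\end{corollary}

\section{Outlook}\label{sec:outlook}
For Hamiltonian learning, one would like to know how far \eqref{eqn:dS} is from equality when the $a_i$ span only a small space of local operators. We do not settle this, but the proof shows where the loss arises. The Cauchy--Schwarz step amounts to $\bG(s)^2\preceq\bG(2s)$. Its slack $v^\dagger(\bG(2s)-\bG(s)^2)v$ is the squared distance from $\rho^sa_v\rho^{-s}$ to the span of the $a_i$, in the norm $\tr(\rho a^*a)^{1/2}$. It would be interesting to combine this with locality estimates for imaginary-time evolution, in order to extend the convergence guarantee of \cite{AFFS24} beyond commuting Hamiltonians.

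\appendix
\section{Comparison to other work}\label{sec:comparison}
The theorem, corollary and propositions in this note are due to \cite{Art24,FFS23}. Our contribution is the route to them. Its ingredients are classical, although we have not seen them combined to prove this bound.

\subsubsection*{Proofs through operator convexity}
The proof in \cite{Art24} builds the GNS Hilbert space and expresses the entropy rate through the logarithm of the modular operator. It then compares this logarithm with the logarithm of a compression by quoting two results: Davis's operator Jensen inequality \cite{Davis57} and the operator concavity of $\log$. The same pattern appears in a standard proof of the monotonicity of relative entropy \cite{NP04}.

That route is brief if the two quoted results are granted, but they carry the whole inequality. The shortest self-contained version we know still has three stages. One introduces the modular operator and computes its logarithm. One proves $(V^*XV)^{-1}\preceq V^*X^{-1}V$ for positive definite $X$ and isometries $V$. Finally one integrates this inequality using the resolvent formula for $\log$. Here these stages are replaced by the definition \eqref{eqn:G} and an induction whose step is the single line \eqref{eqn:step}. Operator Jensen for the logarithm comes out as a by-product, in \eqref{eqn:compress}. The routine differentiation of the entropy is common to both proofs.

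Every faithful state is the Gibbs state of $-\log\rho$ at $T=1$, so Theorem \ref{thm:dS} can also be deduced from the matrix EEB inequality of \cite{FFS23}. This again quotes the entire difficulty. The result of \cite{FFS23} also covers infinite lattice systems, which are considered neither in \cite{Art24} nor here.

\subsubsection*{Imaginary-time correlations}
The closest argument in the physics literature is that of Cho, Gabai, Lin, Yeh and Zheng \cite[Section 3.2]{CGLYZ25}. They derive the scalar EEB inequality \cite{AS77} from the log-convexity of the imaginary-time correlator of one operator. Applied to $a_v$ for a unit vector $v$, the scalar inequality reads $v^\dagger\bG'(0)v\le\log(v^\dagger\bDelta v)$. Theorem \ref{thm:dS} needs $v^\dagger(\log\bDelta)v$ on the right, which is strictly smaller unless $v$ is an eigenvector of $\bDelta$. We obtain the stronger bound by applying Cauchy--Schwarz to two different operators, $a_v$ and $a_w$ with $w=\bDelta^sv$.

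\subsubsection*{Repeated square roots}
Interpolating quadratic forms through midpoints and differentiating at an endpoint is the method of Uhlmann \cite{Uhlmann77}, which builds on the geometric mean of Pusz and Woronowicz \cite{PW75}. Lemma \ref{lem:halving} is a minimal version of that method. Only the points $2^{-m}$ are visited and one endpoint is the identity, so no theory of means is required. The eigenvector step is adapted from a textbook proof that the square root is operator monotone (compare \cite[Chapter 1]{Bhatia07}).

Repeated square roots also appear in the semidefinite approximation of the logarithm in \cite{FSP19}. Indeed, our Cauchy--Schwarz step says that the matrices $\bG(2^{-m})$ satisfy the square-root constraints of that approximation, as written in \cite[Eq.~(2.11)]{CGSY24}.

\section{Proofs}\label{sec:proofs}
Besides Theorem \ref{thm:dS} and Corollary \ref{cor:eeb}, we prove their detailed versions, which are Propositions 3 and 4 of \cite{Art24}. Throughout, $\cP:=\spn\{a_1,\dots,a_r\}$.

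\begin{prop}[Entropy bound]\label{prop:dS}
For $L$ written in the form \eqref{eqn:L}, let $\mathscr{S}:=-\tr(\bLambda\log\bDelta)$.
\begin{enumerate}[i)]
\item $\mathscr{S}$ is determined by $\rho$, $L$ and $\cP$.
\item Rewriting $L$ with a list whose span contains $\cP$ does not decrease $\mathscr{S}$.
\item If $\cP=\mathcal{A}_0$, then \eqref{eqn:dS} is an equality.
\end{enumerate}
\end{prop}

\begin{prop}[Matrix EEB inequality]\label{prop:eeb}
For $T\ge0$, let $K$ be the set of traceless selfadjoint $h$ satisfying \eqref{eqn:eeb}.
\begin{enumerate}[i)]
\item $K$ is determined by $\rho$, $T$ and $\cP$.
\item Enlarging $\cP$ replaces $K$ by a subset of $K$.
\item If $\cP=\mathcal{A}_0$ and $T>0$, then $K$ consists of the unique traceless $h$ with $\rho=e^{-h/T}/\tr(e^{-h/T})$.
\end{enumerate}
\end{prop}

The proof of Theorem \ref{thm:dS} comes first and uses neither proposition.

\subsubsection*{Proof of Theorem \ref{thm:dS}}
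\begin{lemma}[Halving]\label{lem:halving}
Let $\bF(s)$, $0\le s\le1$, be a family of Hermitian $r\times r$ matrices, differentiable at $s=0$, with $\bF(0)=I$ and $\bD:=\bF(1)$ positive definite. Suppose that
\begin{equation}\label{eqn:CS}
|w^\dagger\bF(s)v|^2\le\|w\|^2\;v^\dagger\bF(2s)v\qquad\text{for all }v,w\in\mathbb{C}^r\text{ and }0<s\le\tfrac12.
\end{equation}
Then $\bF'(0)\preceq\log\bD$.
\end{lemma}
\begin{proof}
We show by induction that $\bF(s)\preceq\bD^s$ for $s=1,\frac12,\frac14,\dots$. At $s=1$ the two sides are equal. Assume the claim at $2s$. Let $v$ be an eigenvector of $\bF(s)-\bD^s$ with eigenvalue $\mu$, and put $w=\bD^sv$. Then $\bF(s)v=w+\mu v$ and $v^\dagger\bF(2s)v\le v^\dagger\bD^{2s}v=\|w\|^2$, so \eqref{eqn:CS} gives
\begin{equation}\label{eqn:step}
\|w\|^2+\mu\,v^\dagger\bD^sv=w^\dagger\bF(s)v\le\|w\|^2.
\end{equation}
Thus every eigenvalue $\mu$ is at most $0$, which is the claim at $s$. Now let $s\to0$ along this sequence in $(\bF(s)-I)/s\preceq(\bD^s-I)/s$.
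\end{proof}

By cyclicity of the trace, the matrices $\bG(s)_{ij}=\tr(\rho^{1-s}a_i^*\rho^sa_j)$ are Hermitian, and
\begin{equation}\label{eqn:Gvalues}
\bG(0)=I,\qquad\bG(1)=\bDelta,\qquad\bG'(0)_{ij}=\tr(\rho a_i^*[\log\rho,a_j]).
\end{equation}
For $b=a_w\rho^{1/2}$ and $c=\rho^sa_v\rho^{1/2-s}$ we have
\[
\tr(b^*c)=w^\dagger\bG(s)v,\qquad\tr(b^*b)=\|w\|^2,\qquad\tr(c^*c)=v^\dagger\bG(2s)v.
\]
So for $\bF=\bG$, condition \eqref{eqn:CS} is the Cauchy--Schwarz inequality $|\tr(b^*c)|^2\le\tr(b^*b)\tr(c^*c)$. The lemma yields
\begin{equation}\label{eqn:key}
\bG'(0)\preceq\log\bDelta.
\end{equation}

It remains to differentiate the entropy. The rule $\frac{d}{dt}\tr f(\rho_t)=\tr(L[\rho_t]f'(\rho_t))$ holds for polynomials $f$ by cyclicity. It extends to $f(x)=-x\log x$ by summing the Taylor series at $x=1$ term by term, since $\|1-\rho_t\|$ stays below a constant less than $1$ for small $t$. As $\tr L[\rho]=0$, we obtain
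\begin{equation}\label{eqn:rate}
\frac{d}{dt}\bigg|_{t=0}S(\rho_t)=-\tr(L[\rho]\log\rho)=-\sum_{i,j}\bLambda_{ij}\tr(\rho a_j^*[\log\rho,a_i])=-\tr(\bLambda\bG'(0)).
\end{equation}
The middle equality uses $[\rho,\log\rho]=0$: the commutator terms of \eqref{eqn:L} contribute nothing, and the terms $a_j^*a_i\rho$ and $\rho a_j^*a_i$ contribute equally. Since $\bLambda\succeq0$, the theorem follows from \eqref{eqn:key} and \eqref{eqn:rate}. \qed

\subsubsection*{Proof of Corollary \ref{cor:eeb}}
If $\rho$ is the Gibbs state of $h$, then $\bH=-T\bG'(0)$ by \eqref{eqn:Gvalues}, so \eqref{eqn:eeb} follows from \eqref{eqn:key}.

For the second claim, put $\bH_\pm=(\bH\pm\bH^\dagger)/2$. From $(\bH^\dagger)_{ji}=\tr(\rho[a_j^*,h]a_i)$ we get
\[
(\bH_-)_{ji}=\tfrac12\tr(\rho[h,a_j^*a_i]),\qquad
(\bH_+)_{ji}=\tr(\rho a_j^*ha_i)-\tfrac12\tr\big(\rho(ha_j^*a_i+a_j^*a_ih)\big).
\]
These are the coefficients of $\bM_{ij}$ and $\bLambda_{ij}$ in $\tr(L[\rho]h)$. By Theorem \ref{thm:dS}, the derivative of the free energy at $t=0$ is therefore at most
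\[
\tr(\bM\bH_-)+\tr\big(\bLambda(T\log\bDelta+\bH_+)\big).
\]
If $\bH_-\ne0$, this is negative for $\bM=\bH_-$ and $\bLambda=0$. If $\bH_-=0$ and \eqref{eqn:eeb} fails, take $\bM=0$ and $\bLambda=vv^\dagger$, where $v$ is an eigenvector of $T\log\bDelta+\bH$ with negative eigenvalue. \qed

\subsubsection*{Proof of Proposition \ref{prop:dS}}
Parts $i)$ and $ii)$.

We read $\bLambda$ off from $L$ by a $\rho$-weighted form of the usual expansion of a superoperator in an operator basis (compare \cite{GKS76}). With $|x\rangle$ and $|y\rangle$ running over an orthonormal basis of $\mathcal{H}$,
\begin{equation}\label{eqn:Lambda}
\bLambda_{kl}=\sum_{x,y}\langle x|\,\rho a_k^*\,L\big[|x\rangle\langle y|\big]\,a_l\rho\,|y\rangle.
\end{equation}
Indeed, a term $\sigma\mapsto b\sigma c^*$ of $L$ contributes $\tr(\rho a_k^*b)\tr(\rho c^*a_l)$ to the right side. This vanishes if $b=1$ or $c=1$, because $a_k,a_l\in\mathcal{A}_0$. It equals $\delta_{ki}\delta_{jl}$ if $b=a_i$ and $c=a_j$.

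Now take a second expression for $L$, marked with tildes, such that $\cP\subset\tilde{\cP}$. Write $a_i=\sum_k\bW_{ki}\tilde a_k$, so that $\bW^\dagger\bW=I$ and $\bDelta=\bW^\dagger\tilde{\bDelta}\bW$. Formula \eqref{eqn:Lambda} for $\tilde{\bLambda}$, evaluated using the first expression for $L$, gives $\tilde{\bLambda}=\bW\bLambda\bW^\dagger$.

The family $\bF(s)=\bW^\dagger\tilde{\bDelta}^s\bW$ satisfies \eqref{eqn:CS}, by Cauchy--Schwarz for the vectors $\bW w$ and $\tilde{\bDelta}^s\bW v$. Lemma \ref{lem:halving} gives
\begin{equation}\label{eqn:compress}
\bW^\dagger(\log\tilde{\bDelta})\bW\preceq\log\bDelta.
\end{equation}
Taking the trace against $\bLambda$ yields $\tilde{\mathscr{S}}\ge\mathscr{S}$, which is $ii)$. If $\cP=\tilde{\cP}$, the two lists can be exchanged, and $i)$ follows.

Part $iii)$.

The map $a\mapsto\rho^sa\rho^{-s}$ preserves $\mathcal{A}_0$. When the $a_i$ form a basis of $\mathcal{A}_0$, its matrix has entries $\tr(\rho a_i^*\rho^sa_j\rho^{-s})=\bG(s)_{ij}$. Thus $\bG(s)$ is a one-parameter group, and $\bDelta=\bG(1)=\exp\bG'(0)$. Since $\bG'(0)$ is Hermitian,
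\begin{equation}\label{eqn:complete}
\bG'(0)=\log\bDelta.
\end{equation}
Substituting this into \eqref{eqn:rate} gives equality in \eqref{eqn:dS}. \qed

\subsubsection*{Proof of Proposition \ref{prop:eeb}}
Parts $i)$ and $ii)$.

For $\cP\subset\tilde{\cP}$ and $\bW$ as above, we have $\bH=\bW^\dagger\tilde{\bH}\bW$. If $h\in\tilde K$, then \eqref{eqn:compress} gives
\[
T\log\bDelta+\bH\succeq\bW^\dagger(T\log\tilde{\bDelta}+\tilde{\bH})\bW\succeq0.
\]
Hence $\tilde K\subset K$, and by symmetry $\tilde K=K$ when $\cP=\tilde{\cP}$.

Part $iii)$.

Put $g=h+T\log\rho$. Then $\rho$ is the Gibbs state of $h$ exactly when $g$ is a multiple of the identity, and this holds for exactly one traceless $h$. By \eqref{eqn:Gvalues} and \eqref{eqn:complete}, condition \eqref{eqn:eeb} says that
\[
\tr(\rho a^*[g,a])\ge0\qquad\text{for all }a\in\mathcal{A}_0.
\]
This is true if $g$ is a multiple of the identity. Otherwise we test it on a lowering operator, as is customary for ground states \cite[Section 2]{FFS23}. Choose eigenvectors $|x\rangle,|y\rangle$ of $g$ with eigenvalues $g_x<g_y$, and set $b=|x\rangle\langle y|$ and $a=b-\tr(\rho b)1$. Then $a$ is a nonzero element of $\mathcal{A}_0$, and $[g,a]=(g_x-g_y)b$. Since $\tr(\rho a^*)=0$,
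\[
\tr(\rho a^*[g,a])=(g_x-g_y)\tr(\rho a^*b)=(g_x-g_y)\tr(\rho a^*a)<0,
\]
so $h\notin K$. \qed

\end{document}
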